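\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\wh}{\widehat}
\newcommand{\Dbar}{\bar\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{sassu}{Structural Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bounds for\\ Joint-Sparse Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Kolar recently bounded the error of two transfer-learning estimators of
a row-sparse regression matrix: a fused estimator, which averages jointly fitted
source and target coefficients, and a debiased estimator, which corrects that
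average on the target sample. We give a short proof of both bounds, with the
original estimators, tunings and rates. The main step is to average the design
inequalities of the domains before squaring them. The joint fit then obeys the
same two inequalities as a single group lasso, with constants that do not depend
on the number of sources. The correction is handled by evaluating one
optimality inequality at two points. The only concentration result we quote is
the singular-value bound for a tall sub-Gaussian matrix. The argument also
removes one hypothesis from the debiased bound and weakens another. Finally, we
prove the accompanying minimax lower bound without constructing a packing.
\end{abstract}

\section{Introduction}

In multi-output regression, the population of interest often supplies few
observations while related populations supply many. One example is the
prediction of surface proteins from gene expression in a rare cell type. For
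such problems \citet{lim2026} introduced Transfer Multitask Learning (TMTL). It
fits a target domain and $L$ source domains together, with group penalties on
the target coefficient matrix and on its differences from the sources. Their
main results bound the error of the weighted average of the fitted matrices,
TMTL(Fused), and of its target-corrected version, TMTL(Debiased).

Two obstacles account for much of the length of their proof. First, restricted
curvature is used in quadratic form. Summing it over domains produces a sum of
squared contrast errors, whereas the penalty controls the sum of the unsquared
errors. Passing from one to the other costs a factor of order $L$ and leaves two
tolerance sequences, which have to be checked separately for each of the two
tunings. Second, the mixed norm of the correction error is bounded through a
prediction error. This feeds a higher-order term back into the curvature bound
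and calls for a further smallness condition.

We avoid both obstacles. In the fused step we use the triangle inequality and an
unsquared design bound, so that the tolerance is a weighted sum of exactly the
kind that the penalty controls. In the correction step we bound the mixed norm
directly, by comparison with the correction that would recover the target
exactly.

\subsection{Contributions}

Our main contribution is a short proof of Theorems~1 and~2 of \citet{lim2026},
which appear below as Theorems~\ref{thm:fused} and~\ref{thm:debiased}. Let $x$
be the estimation error of the fused average, $Q$ the pooled prediction error,
and $G$ the mixed-norm error of the target block plus the weighted mixed-norm
errors of the contrasts. After a rescaling, the analysis of the joint fit
consists of the inequalities
\[
Q^2+\lambda G\le 4\lambda\sqrt s\,x+32\nu\eta,
\qquad
x\lesssim Q+\sqrt{\frac{\log p}{n_S}}\,G .
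\]
Here $\lambda$ and $\nu$ are penalty levels, $s$ is the sparsity, $p$ the number
of predictors, $n_S$ the size of a source sample and $\eta$ the average contrast.
Substituting the second inequality into the first bounds $Q$, $G$ and $x$, for
both tunings at once and for contrasts of any size. Two deterministic lemmas
take the place of the seven in the original proof, and the high-dimensional
design bound, which is quoted there, is proved here.

The shorter argument also proves more. The debiased bound holds without the
heterogeneity condition that it originally inherited from the fused bound, and
two quantities that were required to vanish need only stay bounded.

We also reprove the minimax lower bound of \citet[Theorem~3]{lim2026}, with
explicit constants. One exponential moment replaces their two Hamming codes.
Their Theorem~4, on projecting an estimator onto a target confidence set, is a
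separate result that we do not revisit.

\subsection{Related work}

The closest earlier work is \citet{lim2026} and its scalar-response predecessor,
TransFusion \citep{he2024}, where the two-stage estimator and the two tuning
regimes originate. From the proof of Lim and Kolar we keep the split of the noise
into a pooled part and contrast parts, the passage from the target block to the
average on the support, and the use of the population bias as one comparison
point in the second stage. \citet{he2026} analyze a different, constrained
one-step estimator. We know of no other proof of the TMTL bounds.

The tools are standard, and what is new is the way they are combined. Unsquared
design bounds with an $\ell_1$ remainder appear in \citet{raskutti2010}. We derive
ours with the block decomposition of \citet{candes2006}; related reductions to
sparse vectors are given by \citet{loh2012}, \citet{rudelson2013} and
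\citet{oliveira2013}. \citet{asiaee2018} use sample-size-weighted sums of
unsquared errors for a constrained data-sharing estimator under an incoherence
condition. The chi-square treatment of group scores follows \citet{lounici2011},
and the inequality we use for the correction is the usual slow-rate inequality
for the lasso \citep[Chapter~6]{buhlmann2011}.

For the lower bound we keep the two subproblems of \citet{li2022} and
\citet{lim2026}, together with the blockwise sign matrices of the latter. The
idea of replacing a packing by a small-ball probability in Fano's inequality is
taken from \citet{duchi2013} and \citet{chen2016}.

\subsection{Organization and notation}

Sections~\ref{sec:model} and~\ref{sec:tmtl} recall the model and the estimators.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses them. All proofs are in the Appendices.

\medskip\noindent\textbf{Notation.}
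We write $[n]=\{1,\dots,n\}$, and $\wedge$ and $\vee$ for minimum and maximum.
The Frobenius norm and inner product are $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$. For a matrix $A$ with rows $A_j$, we abbreviate the
mixed norm $\|A\|_{2,1}$ to
\[
|A|:=\sum_j\|A_j\|_2 ,
\]
and $A_S$ is $A$ with the rows outside $S$ set to zero. The relation
$a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed constants of
the statement in question.

\section{Model and problem setup}\label{sec:model}

Domain $0$ is the target and domains $1,\dots,L$ are the sources, with $L\ge1$.
The data are
\[
Y^\ell=X^\ell B^\ell+E^\ell,\qquad
X^\ell\in\mathbb R^{n_\ell\times p},\quad B^\ell\in\mathbb R^{p\times K},
\qquad 0\le\ell\le L,
\]
where $n_0=n_T$ and $n_1=\dots=n_L=n_S$. Put $N=n_T+Ln_S$, $w_\ell=n_\ell/N$ and
$w=n_S/N$. The goal is to estimate $B^0$.

\begin{sassu}[Joint row sparsity]\label{as:sparse}
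The set $S$ of nonzero rows of $B^0$ has at most $s$ elements.
\end{sassu}

Let $W^F=\sum_{\ell=0}^Lw_\ell B^\ell$. The sources enter the upper bounds through
\[
\bar h:=w\sum_{\ell=1}^L|B^\ell-B^0|,\qquad
\epsilon_D:=|W^F-B^0|\le\bar h .
\]
\citet{lim2026} also assume $|B^\ell-B^0|\le h_\ell$ for given radii $h_\ell$.
Their upper bounds involve only the realized quantities $\bar h$ and
$\epsilon_D$, so we need radii only for the lower bound.

\section{Transfer Multitask Learning}\label{sec:tmtl}

The two estimators $\wh W^F$ and $\wh W^D$ are defined by
\begin{gather}
(\wh B^0,\dots,\wh B^L)\in\argmin_{A^0,\dots,A^L}\
\frac1{2NK}\sum_{\ell=0}^L\|Y^\ell-X^\ell A^\ell\|_F^2
+\lambda_0|A^0|+\sum_{\ell=1}^L\lambda_\ell|A^\ell-A^0|,\label{eq:joint}\\
\wh W^F:=\sum_{\ell=0}^Lw_\ell\wh B^\ell,\notag\\
\wh D\in\argmin_D\ \frac1{2n_TK}\|Y^0-X^0(\wh W^F+D)\|_F^2+\widetilde\lambda|D|,
\qquad \wh W^D:=\wh W^F+\wh D.\label{eq:correction}
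\end{gather}
Any minimizers may be chosen. With $\psi_K:=1+(\log p)/K$ and a constant $c_0$,
the two tunings of \citet{lim2026} are, for $\ell\in[L]$,
\begin{align}
\lambda_0&=\frac{c_0}{N}\sqrt{\frac{(L+1)n_S\psi_K}{K}},
&\lambda_\ell&=8\sqrt w\,\lambda_0,\tag{I}\label{eq:I}\\
\lambda_0&=c_0\sqrt{\frac{(L+1)\psi_K}{KN}},
&\lambda_\ell&=8w\lambda_0.\tag{II}\label{eq:II}
\end{align}
The correction always uses $\widetilde\lambda=c_0\sqrt{\psi_K/(Kn_T)}$.

\section{Estimation error bounds and a minimax lower bound}\label{sec:theory}

\subsection{Technical conditions}\label{sec:conditions}

\begin{assu}[Sub-Gaussian design]\label{as:design}
Each $X^\ell$ has independent centered rows $x_i^\ell$ with covariance
$\Sigma^\ell$. The spectrum of $\Sigma^\ell$ lies in $[C_X^{-1},C_X]$, and the
sub-Gaussian norms satisfy
$\|u^\top x_i^\ell\|_{\psi_2}\le\kappa_X(u^\top\Sigma^\ell u)^{1/2}$ for all
$u\in\mathbb R^p$.
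\end{assu}

\begin{assu}[Gaussian errors]\label{as:noise}
The entries of $E^0,\dots,E^L$ are mutually independent and independent of the
designs. Those of $E^\ell$ have law $\mathcal N(0,\sigma_\ell^2)$, with
$\sigma_\ell\le\sigma_{\max}$.
\end{assu}

The upper bounds concern a sequence of problems, indexed by $m$, that satisfy
Structural Assumption~\ref{as:sparse}, Assumptions~\ref{as:design}
and~\ref{as:noise}, and
\[
n_S\ge n_T,\qquad s\log p/n_S=o(1).
\]
Let $\gamma$ and $\kappa$ be the constants of Lemma~\ref{lem:design}, which depend
only on $\kappa_X$ and $C_X$. Fix $c>1$ and a positive
$c_0\ge4\kappa\sigma_{\max}\sqrt c$. Both bounds hold with probability at least
\begin{equation}\label{eq:prob}
1-2(L+1)p\,e^{-\gamma n_T}-(L+2)p^{1-c}.
\end{equation}
This is at least the probability $1-C_1(L+1)Kpe^{-C_2n_T}-C_3(L+1)p^{1-c}$ that
\citet{lim2026} state for $c>8$, on taking $C_1=C_3=2$ and $C_2=\gamma$.

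\subsection{Upper bound for TMTL(Fused)}

\begin{theorem}[{\citealp[Theorem~1]{lim2026}}]\label{thm:fused}
In the setting of Section~\ref{sec:conditions}, suppose that
$L\bar h\log p/\sqrt{Kn_S}\le M_F$ for a fixed $M_F$ and all large $m$, and use
tuning \eqref{eq:I}. For all large $m$, with probability at least
\eqref{eq:prob},
\[
\frac{\|\wh W^F-B^0\|_F}{\sqrt K}\lesssim
\sqrt{\frac{s\psi_K}{N}}
+\sqrt{\frac{\bar h}{\sqrt K}\sqrt{\frac{\psi_K}{n_S}}}
+\frac{\epsilon_D}{\sqrt K}.
\]
The implied constant depends only on $\kappa_X$, $C_X$, $c_0$ and $M_F$.
\end{theorem}

\subsection{Upper bound for TMTL(Debiased)}

\begin{theorem}[{cf.\ \citealp[Theorem~2]{lim2026}}]\label{thm:debiased}
In the setting of Section~\ref{sec:conditions}, suppose that
\begin{equation}\label{eq:M}
\frac{s\log p}{n_T}+\frac{\bar h\log p}{\sqrt{Kn_T}}+\frac{Ls\log p}{n_S}\le M
\end{equation}
for a fixed $M$ and all large $m$. Use tuning \eqref{eq:I} if
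$(\bar h/\sqrt K)\sqrt{\psi_K/n_T}\le s\psi_K/n_S$ (regime~A), and tuning
\eqref{eq:II} otherwise. For all large $m$, with probability at least
\eqref{eq:prob},
\[
\frac{\|\wh W^D-B^0\|_F}{\sqrt K}\lesssim
\sqrt{\frac{s\psi_K}{N}}
+\sqrt{\frac{\bar h}{\sqrt K}\sqrt{\frac{\psi_K}{n_T}}}.
\]
The implied constant depends only on $\kappa_X$, $C_X$, $c_0$ and $M$.
\end{theorem}

\begin{remark}[Comparison with the original hypotheses]
Lim and Kolar assume that the first term of \eqref{eq:M} is at most $M_T$, that
the other two are $o(1)$, and that the $M_F$ condition of
Theorem~\ref{thm:fused} holds. Their theorem follows from
Theorem~\ref{thm:debiased} with $M=M_T+1$.
\end{remark}

\subsection{A minimax lower bound}

Now let all design entries be $\mathcal N(0,1)$ and all error entries
$\mathcal N(0,\sigma^2)$, mutually independent, with $\sigma>0$. Let
$\Theta(s,h)$ consist of the tuples $B=(B^0,\dots,B^L)$ that satisfy Structural
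Assumption~\ref{as:sparse} and $\max_\ell|B^\ell-B^0|\le h$. Put
$\omega=1+\log(ep/s)/K$ and
\[
r_{\rm pool}=\frac{\sigma^2s\omega}{N},\qquad
r_{\rm shift}=\frac{\sigma^2s\omega}{n_T}\wedge
\frac{\sigma h}{\sqrt K}\sqrt{\frac{\omega}{n_T}}\wedge\frac{h^2}{K}.
\]

\begin{theorem}[{\citealp[Theorem~3]{lim2026}}]\label{thm:lower}
Let $1\le s\le p/8$ and $h\ge0$, and set $r=2^{-10}(r_{\rm pool}+r_{\rm shift})$.
For all positive integers $K,L,n_T,n_S$, every estimator $\widetilde B$ based on
all the data satisfies
\[
\sup_{B\in\Theta(s,h)}\mathbb P_B\Bigl\{\frac1K\|\widetilde B-B^0\|_F^2\ge r\Bigr\}
\ge\frac15,
\qquad
\sup_{B\in\Theta(s,h)}\mathbb E_B\Bigl[\frac1K\|\widetilde B-B^0\|_F^2\Bigr]
\ge\frac r5 .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof shows what each hypothesis is for. Beyond $n_S\ge n_T$,
Lemmas~\ref{lem:fused} and~\ref{lem:debias} need only that $s\log p/n_S$ be below
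a fixed constant. They are finite-sample bounds for arbitrary contrasts. The
conditions involving $M_F$ and $M$ are used in the last step alone, to show that
an explicit remainder is no larger than the stated rate. The factors $L$ in those
conditions can be removed by choosing the target penalty between \eqref{eq:I} and
\eqref{eq:II}; see Remark~\ref{rem:tuning}. Like the original choice of regime,
that choice depends on the unknown $s$ and $\bar h$, and we do not address
data-driven tuning.

\appendix
\section*{Appendices}

Appendix~\ref{app:upper} proves the two upper bounds and
Appendix~\ref{app:lower} the lower bound. They can be read independently.

\section{Proofs of Theorems~\ref{thm:fused} and~\ref{thm:debiased}}
\label{app:upper}

\subsection{Normalization and notation}

We may assume $p\ge2$, since otherwise \eqref{eq:prob} is negative. Throughout
this appendix, all responses, errors, coefficient matrices and estimators are
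divided by $\sqrt K$ and keep their names; $\bar h$ and $\epsilon_D$ keep their
original values. For a tuple $A=(A^0,\dots,A^L)$ define the seminorm
$V(A)=w\sum_{\ell=1}^L|A^\ell-A^0|$, and put
\[
\eta=V(B)=\frac{\bar h}{\sqrt K},\qquad
\lambda=\sqrt K\lambda_0,\qquad
\nu=c_0\sqrt{\frac{(L+1)\psi_K}{N}},\qquad
\mu=c_0\sqrt{\frac{\psi_K}{n_T}}.
\]
Both tunings have $\sqrt K\lambda_\ell=8w\nu$. Hence twice the objectives in
\eqref{eq:joint} and \eqref{eq:correction} are
\begin{equation}\label{eq:objectives}
\begin{gathered}
\frac1N\sum_{\ell=0}^L\|Y^\ell-X^\ell A^\ell\|_F^2+2\lambda|A^0|+16\nu V(A),\\
\frac1{n_T}\|Y^0-X^0(\wh W^F+D)\|_F^2+2\mu|D|,
\end{gathered}
\end{equation}
with $\lambda=\sqrt w\,\nu$ under \eqref{eq:I} and $\lambda=\nu$ under
\eqref{eq:II}. Since $Ln_S\le N\le(L+1)n_S$,
\begin{equation}\label{eq:nu}
c_0^2\psi_K/n_S\le\nu^2\le2c_0^2\psi_K/n_S,\qquad 1/w\le2L .
\end{equation}
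For a $p\times K$ matrix $A$ write $\|A\|_{(\ell)}=\|X^\ell A\|_F/\sqrt{n_\ell}$.
Finally, let $t_\ell=\sqrt{(\log p)/n_\ell}$, $t_T=t_0$ and $t_S=t_1$, so that
$t_S\le t_T$.

\subsection{High-probability ingredients}

We quote one result \citep[Theorem~5.39]{vershynin2012}. Let $Z$ be an
$n\times d$ matrix with independent isotropic rows of sub-Gaussian norm at most
$\kappa_X$. For each $y\ge0$, with probability at least $1-2e^{-c'y^2}$, all
singular values of $Z$ are within $C'\sqrt d+y$ of $\sqrt n$, where $c',C'>0$
depend only on $\kappa_X$. Taking $y=\sqrt n/4$ gives a
$\gamma=\gamma(\kappa_X)\in(0,\frac12]$ such that
\begin{equation}\label{eq:singular}
\mathbb P\bigl\{\text{all singular values of }Z/\sqrt n
\text{ lie in }[\tfrac12,\tfrac32]\bigr\}\ge1-2e^{-2\gamma n}
\qquad\text{if } d\le2\gamma n .
\end{equation}

\begin{lemma}[Design bound]\label{lem:design}
There is $\kappa=\kappa(\kappa_X,C_X)\ge1$ such that, for each $\ell$, the
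following holds with probability at least $1-2pe^{-\gamma n_\ell}$. The columns of
$X^\ell$ have norm at most $\kappa\sqrt{n_\ell}$, and for all
$A\in\mathbb R^{p\times K}$,
\begin{equation}\label{eq:design}
\|A\|_F\le\kappa\bigl(\|A\|_{(\ell)}+t_\ell|A|\bigr),\qquad
\|A\|_{(\ell)}\le\kappa\bigl(\|A\|_F+t_\ell|A|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $n=n_\ell$ and $k=\lfloor\gamma n/\log p\rfloor$. If $k=0$, the stated
probability is negative. Otherwise $\gamma n/(2\log p)\le k\le2\gamma n$. There
are at most $p^k\le e^{\gamma n}$ nonempty sets $J$ of at most $k$ columns. Apply
\eqref{eq:singular} to $X^\ell_{\cdot J}(\Sigma^\ell_{JJ})^{-1/2}$ for each of
them. With probability at least $1-2e^{-\gamma n}$ and with
$\kappa_0=2\sqrt{C_X}$, we get
\begin{equation}\label{eq:sparse}
\kappa_0^{-1}\|A\|_F\le\|A\|_{(\ell)}\le\kappa_0\|A\|_F
\qquad\text{whenever $A$ has at most $k$ nonzero rows.}
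\end{equation}
This includes the column bound. Split a general $A$ as
$A^{[1]}+A^{[2]}+\cdots$, taking its rows $k$ at a time in decreasing order of
norm. Each row of $A^{[i+1]}$ has norm at most $|A^{[i]}|/k$, so
$\sum_{i\ge2}\|A^{[i]}\|_F\le|A|/\sqrt k$. Therefore $A-A^{[1]}$ has size at most
$\kappa_0\sqrt{2/\gamma}\,t_\ell|A|$ in both $\|\cdot\|_F$ and
$\|\cdot\|_{(\ell)}$. Now \eqref{eq:sparse} for $A^{[1]}$ and the triangle
inequality give \eqref{eq:design} with $\kappa=2\kappa_0^2\sqrt{2/\gamma}$.
\end{proof}

\begin{lemma}[Score bound]\label{lem:score}
Condition on designs that satisfy the column bounds of Lemma~\ref{lem:design}.
With probability at least $1-(L+2)p^{1-c}$, for each of the sets
$I=\{0\},\dots,\{L\},\{0,\dots,L\}$ and all $A\in\mathbb R^{p\times K}$,
\begin{equation}\label{eq:score}
2\sum_{\ell\in I}\langle E^\ell,X^\ell A\rangle\le c_0\sqrt{n_I\psi_K}\,|A|,
\qquad n_I:=\sum_{\ell\in I}n_\ell .
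\end{equation}
\end{lemma}

\begin{proof}
Each row of $\sum_{\ell\in I}(X^\ell)^\top E^\ell$ has $K$ independent centered
Gaussian coordinates, of variance at most $\kappa^2\sigma_{\max}^2n_I/K$. Since
$\mathbb Ee^{\chi_K^2/4}=2^{K/2}$, we have
$\mathbb P(\chi_K^2>4cK\psi_K)\le2^{K/2}e^{-cK}p^{-c}\le p^{-c}$. So, except with
probability $p^{-c}$, the row has norm at most
$2\kappa\sigma_{\max}\sqrt{cn_I\psi_K}\le\frac12c_0\sqrt{n_I\psi_K}$. Take a union
bound over the $(L+2)p$ rows and apply Cauchy--Schwarz row by row.
\end{proof}

From now on we work on the event that \eqref{eq:design} and \eqref{eq:score} hold
for all $\ell$ and $I$. Its probability is at least \eqref{eq:prob}.

\subsection{A deterministic inequality for the fused estimator}

\begin{lemma}[Joint fit]\label{lem:fused}
Suppose that $\sqrt w\,\nu\le\lambda\le\nu$ and $16\kappa t_S\sqrt s\le1$, and put
$g=\lambda s+\nu\eta/\lambda$. Then
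\[
|\wh W^F-W^F|\lesssim g,\qquad
\|\wh W^F-W^F\|_F\lesssim\sqrt{\lambda g}+t_Sg .
\]
\end{lemma}

\begin{proof}
Let $\Delta^\ell=\wh B^\ell-B^\ell$ and
\[
\Dbar=\sum_{\ell=0}^Lw_\ell\Delta^\ell=\wh W^F-W^F,\qquad
Q^2=\sum_{\ell=0}^Lw_\ell\|\Delta^\ell\|_{(\ell)}^2,\qquad
G=|\Delta^0|+V(\Delta).
\]
Writing $\Delta^\ell=\Delta^0+(\Delta^\ell-\Delta^0)$ shows that
\begin{equation}\label{eq:triangle}
|\Dbar|\le\sum_{\ell=0}^Lw_\ell|\Delta^\ell|\le G,\qquad
|\Delta^0_S|\le|\Dbar_S|+V(\Delta)\le\sqrt s\,\|\Dbar\|_F+V(\Delta).
\end{equation}
By the same splitting, \eqref{eq:score} and \eqref{eq:nu} bound the noise term
$\frac2N\sum_\ell\langle E^\ell,X^\ell\Delta^\ell\rangle$ by
$\lambda|\Delta^0|+\nu V(\Delta)$. Comparing $\wh B$ with $B$ in
\eqref{eq:objectives} therefore gives
\[
Q^2\le\lambda|\Delta^0|+\nu V(\Delta)
+2\lambda\bigl(|B^0|-|\wh B^0|\bigr)+16\nu\bigl(V(B)-V(\wh B)\bigr).
\]
The two differences are at most $2|\Delta_S^0|-|\Delta^0|$ and
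$2\eta-V(\Delta)$. Using \eqref{eq:triangle} and $15\nu-4\lambda\ge\lambda$, we
obtain
\begin{equation}\label{eq:one}
Q^2+\lambda G\le4\lambda\sqrt s\,\|\Dbar\|_F+32\nu\eta .
\end{equation}
Next, average the first inequality of \eqref{eq:design} over the domains:
\begin{equation}\label{eq:two}
\|\Dbar\|_F\le\sum_{\ell=0}^Lw_\ell\|\Delta^\ell\|_F
\le\kappa\sum_{\ell=0}^Lw_\ell\bigl(\|\Delta^\ell\|_{(\ell)}+t_\ell|\Delta^\ell|\bigr)
\le\kappa(Q+2t_SG).
\end{equation}
In the last step, the prediction terms sum to at most $Q$ by Cauchy--Schwarz. The
source tolerances sum to at most $t_SG$ by \eqref{eq:triangle}. The target
tolerance is at most $t_SG$ because $w_0t_0=\sqrt{n_T\log p}/N\le t_S$.

Substituting \eqref{eq:two} into \eqref{eq:one} gives
\[
Q^2+\lambda G\le4\kappa\lambda\sqrt s\,Q+\tfrac12\lambda G+32\nu\eta
\le\tfrac12(Q^2+\lambda G)+8\kappa^2\lambda^2s+32\nu\eta .
\]
Thus $Q^2+\lambda G\le64\kappa^2\lambda g$, and the claims follow from
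\eqref{eq:triangle} and \eqref{eq:two}.
\end{proof}

To turn this into a rate, note that the definition of $g$ gives
\begin{equation}\label{eq:expand}
\lambda g+t^2g^2\lesssim\lambda^2s+\nu\eta+(\nu/\lambda)^2t^2\eta^2
\qquad\text{whenever } st^2\lesssim1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fused}}

For large $m$, Lemma~\ref{lem:fused} applies with $\lambda=\sqrt w\,\nu$. Take
$t=t_S$ in \eqref{eq:expand}. By \eqref{eq:nu}, its three terms satisfy
\[
\lambda^2s\lesssim\frac{s\psi_K}{N},\qquad
\nu\eta\lesssim\eta\sqrt{\frac{\psi_K}{n_S}},\qquad
\frac{t_S^2\eta^2}{w}\le\frac{2L\eta^2\log p}{n_S}
\le2M_F\,\eta\sqrt{\frac{\psi_K}{n_S}} .
\]
It remains to take square roots and add
$\|W^F-B^0\|_F\le|W^F-B^0|=\epsilon_D/\sqrt K$. \qed

\subsection{A debiasing inequality}

\begin{lemma}[Correction]\label{lem:debias}
Under the conditions of Lemma~\ref{lem:fused},
\[
\|\wh W^D-B^0\|_F\lesssim\sqrt{\lambda g}+t_Tg+\sqrt{\mu\eta}.
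\]
\end{lemma}

\begin{proof}
Let $U=\wh W^F-B^0$, so that the error to be bounded is $Z=U+\wh D$. Compare
$\wh D$ with an arbitrary $D$ in \eqref{eq:objectives}. By \eqref{eq:score}, the
noise term $\frac2{n_T}\langle E^0,X^0(\wh D-D)\rangle$ is at most
$\mu|\wh D|+\mu|D|$. Hence
\[
\|Z\|_{(0)}^2+\mu|\wh D|\le\|U+D\|_{(0)}^2+3\mu|D|\qquad\text{for every }D.
\]
We use this twice, recalling that $\Dbar=\wh W^F-W^F$ and
$|W^F-B^0|\le\eta\le g$. The choice $D=-U$ gives $|\wh D|\le3|U|$, and so
\[
|Z|\le4|U|\le4(|\Dbar|+\eta)\lesssim g .
\]
The choice $D=B^0-W^F$ gives $\|Z\|_{(0)}\le\|\Dbar\|_{(0)}+\sqrt{3\mu\eta}$. The
two inequalities of \eqref{eq:design} now yield
\[
\|Z\|_F\lesssim\|Z\|_{(0)}+t_T|Z|
\lesssim\|\Dbar\|_F+t_T|\Dbar|+\sqrt{\mu\eta}+t_Tg .
\]
Lemma~\ref{lem:fused} and $t_S\le t_T$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:debiased}}

Put $R=\eta\sqrt{\psi_K/n_T}$, so that $\nu\eta+\mu\eta\lesssim R$. For large $m$,
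Lemma~\ref{lem:debias} applies under either tuning. Since $st_T^2\le M$,
\eqref{eq:expand} gives
\[
\|\wh W^D-B^0\|_F^2\lesssim\lambda^2s+R+\rho R,\qquad
\rho:=\frac{\nu^2}{\lambda^2}\,\frac{R\log p}{\psi_K}.
\]
In regime~A we have $\lambda^2=w\nu^2$ and $R\le s\psi_K/n_S$. By \eqref{eq:nu},
$\lambda^2s\lesssim s\psi_K/N$ and $\rho\le2Ls\log p/n_S\le2M$. Outside regime~A
we have $\lambda=\nu$, so $\lambda^2s\lesssim s\psi_K/n_S<R$ and
$\rho\le\eta\log p/\sqrt{n_T}\le M$. In both cases the squared error is
$\lesssim s\psi_K/N+R$. \qed

\begin{remark}[An intermediate tuning]\label{rem:tuning}
Keep $\lambda_1,\dots,\lambda_L$ unchanged, and let $\lambda$ be the point of
$[\sqrt w\,\nu,\nu]$ nearest to $\sqrt{\nu\eta/s}$, with $\lambda=\nu$ if $s=0$.
Then $\lambda^2s\le w\nu^2s+\nu\eta$ and $\nu\eta/\lambda\le\lambda s+\eta$, so
the right side of \eqref{eq:expand} is $\lesssim s\psi_K/N+\nu\eta+t^2\eta^2$.
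With this tuning, Theorem~\ref{thm:fused} holds without the factor $L$ in its
$M_F$ condition, and Theorem~\ref{thm:debiased} holds without the third term of
\eqref{eq:M}.
\end{remark}

\begin{remark}[Task-specific designs]
The appendix of \citet{lim2026} lets each response have its own design matrix
satisfying Assumption~\ref{as:design}. The proof above covers this case if each
column of $A$ in $X^\ell A$ is multiplied by its own design. The union bound for
\eqref{eq:sparse} then also runs over the $K$ designs, which multiplies the
exponential term of \eqref{eq:prob} by $K$. The score coordinates remain
conditionally independent with the same variance bound, and nothing else changes.
\end{remark}

\section{Proof of the minimax lower bound}\label{app:lower}

We return to the original scale and put $\alpha_n=\frac\sigma4\sqrt{K\omega/n}$.

\begin{lemma}[Random sign matrices]\label{lem:lower}
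Fix a set $I$ of domains with $n$ observations in total. Let $\mathbb P_A$ be the
law of the data when $B^\ell=A$ for $\ell\in I$ and $B^\ell=0$ otherwise. Let
$q\in[s]$ and $0<a\le\alpha_n$. For every estimator $\widetilde B$ there is a
matrix $A$ with $q$ nonzero rows, each of norm $a$, such that
\[
\mathbb P_A\bigl\{\|\widetilde B-A\|_F^2>qa^2/16\bigr\}\ge1/5 .
\]
\end{lemma}

\begin{proof}
Let $b=\lfloor p/q\rfloor\ge8$ and $\theta=K+\log b>3$. Since $b\ge p/(2s)$, we
have $K\omega\le\theta+1+\log2\le2\theta$. Fix $q$ disjoint blocks of $b$ rows.
Draw $A$ by choosing one row uniformly from each block and filling it with
uniform signs times $a/\sqrt K$, all choices being independent. The other rows
are zero. Call this law $\pi$.

Fix $A'$ in the support of $\pi$ and let $\xi=\langle A,A'\rangle/a^2$. The bound
$\cosh(1+y)\le e^{y+1/2}$ for $y\ge0$ gives
\[
\mathbb E_\pi e^{\theta\xi}
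=\Bigl(1-\frac1b+\frac1b\cosh^K\frac\theta K\Bigr)^q
\le(1+e^{K/2})^q\le e^{q\theta/2}.
\]
If $A$ and $A'$ lie in one closed Frobenius ball of radius $a\sqrt q/4$, then
$2a^2(q-\xi)=\|A-A'\|_F^2\le qa^2/4$, that is, $\xi\ge7q/8$. By Markov's
inequality, every such ball has $\pi$-mass at most $e^{-3q\theta/8}$.

Let $P$ be the joint law of $A\sim\pi$ and data drawn from $\mathbb P_A$. Let
$P'=\pi\otimes\mathbb P_0$, under which the data are independent of $A$. The
event $F=\{\|\widetilde B-A\|_F^2\le qa^2/16\}$ thus has
$P'(F)\le e^{-3q\theta/8}$. Conditioning on $A$ and the designs, and using
isotropy,
\[
\mathrm{KL}(P\,\|\,P')=\frac{nqa^2}{2\sigma^2}
\le\frac{qK\omega}{32}\le\frac{q\theta}{16}.
\]
Divergence cannot increase on passing to the indicator of $F$, and binary entropy
is at most $\log2$. Hence $P(F)\log(1/P'(F))\le\mathrm{KL}(P\,\|\,P')+\log2$, and
\[
P(F)\le\frac16+\frac{8\log2}{3q\theta}<\frac16+\frac{8\log2}{9}<\frac45 .
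\]
Some $A$ in the support of $\pi$ therefore has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $r_{\rm pool}\ge r_{\rm shift}$, apply Lemma~\ref{lem:lower} with
$I=\{0,\dots,L\}$, $q=s$ and $a=\alpha_N$. All contrasts vanish, and
$qa^2=Kr_{\rm pool}/16$.

Otherwise $h>0$. Write $\alpha=\alpha_{n_T}$, and apply the lemma with $I=\{0\}$,
$q=s\wedge\lceil h/\alpha\rceil$ and $a=\alpha\wedge(h/q)$. Each contrast has
mixed norm $qa\le h$. Since $s\wedge(h/\alpha)\le q\le2(1\vee h/\alpha)$,
\[
qa^2=q\alpha^2\wedge\frac{h^2}{q}
\ge\frac12\bigl(s\alpha^2\wedge h\alpha\wedge h^2\bigr)
\ge\frac{Kr_{\rm shift}}{32}.
\]
In either case the resulting tuple lies in $\Theta(s,h)$, and
$qa^2/(16K)\ge2^{-9}(r_{\rm pool}\vee r_{\rm shift})\ge r$. This proves the bound
in probability, and Markov's inequality gives the bound in expectation.
\end{proof}

\end{document}
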